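# Which Estimators Can Be Permuted at Nonparametric Rates?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studentized two-sample permutation tests are known to control size asymptotically when one kernel estimator, with one bandwidth, is applied to both samples. This paper asks which other pairs of estimators may be used. We consider asymptotically pivotal statistics based on the difference of two estimators whose limits are arbitrary measurable functions of local Gaussian noise, in models that allow one population to be sparse near the point of interest. In this class, the permutation test controls asymptotic size at all levels if and only if both estimators are asymptotically linear with the same influence function. For regression discontinuity designs with a separate fixed bandwidth on each side, we derive the limiting null rejection probability. It is 9.7% for a 5% test in a simple design and approaches one in extreme designs. For isotonic regression with balanced samples, there are null distributions under which a level-$\alpha$ test rejects with asymptotic probability at least $\sqrt\alpha$ for all small $\alpha$. Lastly, in a Gaussian regression model with Lipschitz means, a test can be both asymptotically maximin and valid in finite samples under equal distributions if and only if the samples are asymptotically balanced.

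## 1 Introduction

Two-sample permutation tests hold their level in finite samples under the sharp null hypothesis that two distributions are equal. The hypothesis of interest is usually weaker: a parameter takes the same value in both populations. The standard advice for that case is to permute an asymptotically pivotal statistic. Bertanha and Chung (2023, henceforth BC) justify this advice for parameters estimated at nonparametric rates, such as the jump in a regression discontinuity design (RDD). Their theory applies one asymptotically linear estimator, with one bandwidth, to both samples.

At the root-$n$ rate this restriction is mild, because all regular asymptotically linear estimators of a parameter in a nonparametric model share one influence function. At slower rates it is a real choice. Each kernel and bandwidth has its own influence function, and it is natural to smooth more where the data are noisier or scarcer. Estimators such as isotonic regression have no influence function at all. Which of these can be permuted?

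This paper shows that the restriction is necessary within a broad class. We allow two different estimators whose limits are any measurable functions of local Gaussian noise. Their difference is made pivotal by studentization or prepivoting with consistently estimated nuisance parameters. If the model lets one population be sparse near the point of interest, the permutation test has asymptotic size control at all levels exactly when the estimators have a common linear expansion (Theorem 2.2).

We then study three consequences. First, we give a formula for the limiting size of the studentized test when the two bandwidths differ. Second, we show that for isotonic regression with balanced samples, size can exceed the square root of a small nominal level. Third, we find a limit on all tests. In a Gaussian model with Lipschitz means and asymptotically unbalanced samples, every test that holds its level under the sharp null falls short of the maximin power.

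The argument has two main steps. The permutation distribution converges to the conditional law of a difference $\Psi_1(G_1^*)-\Psi_2(G_2^*)$ given a weighted sum of the independent Gaussian noises $G_1^*$ and $G_2^*$. We prove, without moment or continuity conditions, that this law is random unless $\Psi_1$ and $\Psi_2$ are affine with matching slopes. A random limit does not by itself imply failure, since the test is valid under the sharp null in any case. The second step uses the local nature of the problem. A population that is sparse near the point determines the observed statistic but barely affects the permutation distribution. The two become independent, and any randomness in the limit then causes over-rejection at some level.

*Related Literature*

Robustness through studentization is developed in general form by Chung and Romano (2013, henceforth CR), and robustness through prepivoting by Chung and Romano (2016) and Fogarty (2021). Ritzwoller, Romano and Shaikh (2025) survey the role of pivotality. The closest precedents for our converse are two results of CR. Their Theorem 5.1 shows that Hoeffding's condition is necessary for a nonrandom limit, and their Example 5.3 exhibits a random limit for a linear statistic that is not a contrast. Fogarty (2021, Remark 1) notes that a contrast is necessary in his framework, which assumes asymptotic linearity. To our knowledge, asymptotic linearity has not previously been derived from validity of the test.

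Converse theorems for the bootstrap include Beran (1997) and Fang and Santos (2019). Sen, Banerjee and Woodroofe (2010) study bootstrap failure at the cube-root rate, and Cavaliere and Georgiev (2020) show that a random resampling limit can be compatible with valid inference. Our Lemma C.1 is a relative of the Kac–Bernstein and Darmois–Skitovich theorems. Its proof borrows the entire-function argument behind Cramér's decomposition theorem (see Kagan, Linnik and Rao, 1973).

Arai and Ichimura (2018) propose separate bandwidths for RDD, and Armstrong and Kolesár (2020) compute the efficiency gain from them. Hoeffding (1952), CR, BC, and Kim and Kim (2026) give conditions under which permutation costs no local power. Kim, Balakrishnan and Wasserman (2022) obtain minimax rates for permutation tests. Our power result concerns the limiting power itself, with a benchmark taken from Donoho (1994) and Armstrong and Kolesár (2018).

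Section 2 presents the framework and the characterization. Section 3 gives three applications, and Section 4 studies power. The supplement contains the proofs.

## 2 Theory

Let $\mathcal P$ be a convex set of distributions on $\mathbb R^q$ on which a parameter $\theta$ is constant. Every pair $(P_1,P_2)$ in $\mathcal P$ then satisfies $H_0:\theta(P_1)=\theta(P_2)$, and we normalize the common value to zero. We observe independent iid samples of sizes $n_1$ and $n_2$ from $P_1$ and $P_2$, pooled as $Z_1,\dots,Z_n$. Throughout,
$$n_1=\lambda n+O(\sqrt n),\qquad \lambda_1=\lambda\in(0,1),\qquad \lambda_2=1-\lambda .$$
Binomial sample sizes, as in RDD, are covered by conditioning on them. We call $\bar P=\lambda_1P_1+\lambda_2P_2$ the mixture of the pair.

The estimator $\hat\theta_k$ is a function of sample $k$, and the function may differ across $k$. For a rate $r_n$, put $T_n=r_n(\hat\theta_1-\hat\theta_2)$.

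**Assumption 2.1.** There are functions $g_{n,j}$, $j\ge1$, and $v:\mathcal P\to(0,\infty)$ such that, for all $P\in\mathcal P$, all $j,l$, and all $\varepsilon>0$,
$$\mathbb E_P\,g_{n,j}\to0,\qquad \mathbb E_P\,g_{n,j}g_{n,l}\to v(P)\,\mathbb I\{j=l\},\qquad \mathbb E_P\big[g_{n,j}^2\,\mathbb I\{|g_{n,j}|>\varepsilon\sqrt n\}\big]\to0 .$$

The $g_{n,j}$ describe the data near a point, and $v(P)$ is the intensity of the noise there. For an iid sample $V_1,\dots,V_{n_k}$ from $P$, define
$$G_n=\Big(\frac1{\sqrt{n_kv(P)}}\sum_{i=1}^{n_k}\big(g_{n,j}(V_i)-\mathbb E_Pg_{n,j}\big)\Big)_{j\ge1}.\tag{2.1}$$
This converges in distribution to a standard Gaussian sequence $G$, that is, a sequence of independent $N(0,1)$ variables. For $b\in\ell^2$, write $\langle b,G\rangle=\sum_jb_jG_{(j)}$, where $G_{(j)}$ is the $j$-th coordinate.

**Assumption 2.2.** For $k=1,2$ and $P\in\mathcal P$, there is a measurable real function $\Psi_k(\cdot\,;P)$ such that $(r_n\hat\theta_k,G_n)\overset d\to(\Psi_k(G;P),G)$ when sample $k$ is iid from $P$.

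**Assumption 2.3.** The test statistic is $S_n=H(T_n,\hat\eta_1,\hat\eta_2)$, where $H$ is continuous, and strictly increasing in its first argument. The vector $\hat\eta_k$ is computed from sample $k$ and converges in probability to a constant $\eta_k(P)$ when that sample is iid from $P\in\mathcal P$. There is a continuous CDF $F$ such that $S_n\overset d\to F$ under every pair in $\mathcal P$.

Assumption 2.2 replaces asymptotic linearity. It excludes estimators whose limit contains noise beyond $G$, such as auxiliary randomization. Assumption 2.3 covers studentization and prepivoting, but not normalizers with random limits.

Let $\hat R_n$ be the CDF of the values of $S_n$ over all $n!$ permutations of the pooled data. The $p$-values are
$$p_n^+=1-\hat R_n(S_n-),\qquad p_n^-=\hat R_n(S_n),\qquad p_n=2\min\{p_n^+,p_n^-\}.$$
The two-sided test rejects when $p_n\le\alpha$. All three $p$-values are valid in finite samples if $P_1=P_2$.

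To describe the limit, let $G_1,G_2,G'$ be independent standard Gaussian sequences. Define
$$w=\frac{\lambda_1v(P_1)}{v(\bar P)},\qquad \bar G=\sqrt w\,G_1+\sqrt{1-w}\,G_2,$$
$$G_1^*=\sqrt{\lambda_1}\,\bar G+\sqrt{\lambda_2}\,G',\qquad G_2^*=\sqrt{\lambda_2}\,\bar G-\sqrt{\lambda_1}\,G' .$$
Here $\bar G$ is the noise in the pooled sample. The observed samples contribute to it according to the local share $w$, while a permutation divides it according to the global share $\lambda$. Put
$$T=\Psi_1(G_1;P_1)-\Psi_2(G_2;P_2),\qquad S=H\big(T,\eta_1(P_1),\eta_2(P_2)\big),$$
$$T^*=\Psi_1(G_1^*;\bar P)-\Psi_2(G_2^*;\bar P),\qquad S^*=H\big(T^*,\eta_1(\bar P),\eta_2(\bar P)\big),$$
and let $R(t)=\mathbb P(S^*\le t\mid\bar G)$.

**Theorem 2.1.** *Under Assumptions 2.1–2.3, $(S_n,\hat R_n)\overset d\to(S,R)$ for every pair in $\mathcal P$, where CDFs carry the topology of weak convergence. In particular,*
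$$\liminf_{n}\mathbb P(p_n\le\alpha)\ \ge\ \mathbb P\big(\min\{1-R(S-),R(S)\}<\alpha/2\big).\tag{2.2}$$

Because $G_1^*$ and $G_2^*$ are independent and standard, pivotality gives $\mathbb E R=F$. It does not give $R=F$. To link that gap to size, we need the model to contain pairs in which the first population is sparse near the point, so that its estimator is imprecise.

**Assumption 2.4.** For each $P\in\mathcal P$, there are pairs $(P_1^j,P_2^j)$ in $\mathcal P$ with mixture $P$ such that, as $j\to\infty$, $v(P_1^j)\to0$, the variables $\Psi_2(G;P_2^j)$ are tight, and
$$\sup_t\mathbb P\big(|\Psi_1(G;P_1^j)-t|\le C\big)\to0\quad\text{for every }C.$$

In our applications, these pairs have the same conditional distribution of the outcome and differ only in the density of the covariate.

**Theorem 2.2.** *Suppose Assumptions 2.1–2.4 hold, and fix $P\in\mathcal P$. The following are equivalent.*

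*(a) There are $b\in\ell^2$ and constants $\mu_1,\mu_2$ such that $\Psi_k(G;P)=\mu_k+\lambda_k^{-1/2}\langle b,G\rangle$ almost surely for $k=1,2$.*

*(b) Under $(P,P)$, $\hat R_n$ converges weakly in probability to a nonrandom CDF.*

*(c) $\limsup_n\mathbb P(p_n\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$ and every pair in $\mathcal P$ with mixture $P$.*

*(d) For each real $c$, there are tests $\phi_n^+$ and $\phi_n^-$ with levels $1-F(c)$ and $F(c)$, for every $n$ and every pair of equal distributions on $\mathbb R^q$, such that $\phi_n^+-\mathbb I\{S_n>c\}$ and $\phi_n^--\mathbb I\{S_n<c\}$ converge to zero in probability under $(P,P)$.*

*Assumption 2.4 is used only to show that (c) implies the other statements.*

Statement (a) says that under $P$,
$$r_n\hat\theta_k=\mu_k+\frac{\sqrt n}{n_k}\sum_{i=1}^{n_k}\psi_n(V_i)+o_p(1),\qquad k=1,2,$$
where $\psi_n=v(P)^{-1/2}\sum_{j\le d_n}b_j(g_{n,j}-\mathbb E_Pg_{n,j})$ and $d_n\to\infty$ slowly. Up to the constants $\mu_k$, this is the expansion that BC assume, with one influence function for both samples. Statement (d) is not limited to permutation tests. When (a) fails, there is no way to reproduce all the one-sided asymptotic tests while keeping validity under the sharp null.

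## 3 Applications

Let $Z=(X,Y)$ and $m(x)=\mathbb E[Y\mid X=x]$, with $m(0)=0$. The covariate has a continuous positive density $f$ on $[0,1]$ in Sections 3.1–3.2, and on $[-1,1]$ in Section 3.3. The function $\mathbb E[Y^2\mid X=x]$ is continuous with value $\sigma^2>0$ at zero, and $\mathbb E[|Y|^3\mid X]$ is bounded. In each subsection, $\mathcal P$ consists of all distributions satisfying these conditions and the additional ones stated there.

We take $v(P)=f(0)\sigma^2$. A subscript $k$ refers to $P_k$, and $\hat\eta_k$ is any positive consistent estimator of the scale $\eta_k$ defined below. Section B.1 verifies Assumptions 2.1–2.4 in all three applications.

### 3.1 Separate Bandwidths

Assume that $f$, $m$ and $\mathbb E[Y^2\mid X=\cdot\,]$ are three times continuously differentiable. Let $\hat\theta_k$ be the local linear estimator of $m_k(0)$ with triangular kernel and bandwidth $c_kh$, where $nh\to\infty$ and $nh^5\to0$. The constants $c_1,c_2$ stay fixed across permutations. With $r_n=\sqrt{nh}$,
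$$\Psi_k=\eta_k\langle L_k,G\rangle,\qquad \eta_k=\frac{\sigma_k}{\sqrt{\lambda_kf_k(0)}},\qquad L_k(u)=\frac1{c_k}L\Big(\frac u{c_k}\Big).$$
Here $L(u)=6(1-2u)(1-u)\mathbb I\{0\le u\le1\}$ is the equivalent kernel, and we identify $L^2$ with $\ell^2$ through an orthonormal basis. The statistic is the usual $t$-ratio,
$$S_n=T_n\big/\big(\hat\eta_1^2\|L_1\|^2+\hat\eta_2^2\|L_2\|^2\big)^{1/2}.$$
It is asymptotically standard normal for any $c_1,c_2$, but (a) holds only if $c_1=c_2$.

**Proposition 3.1.** *In this setting, let $\tau^2=\|L_1\|^2/\lambda_1+\|L_2\|^2/\lambda_2$ and*
$$\rho^2=\frac{\|L_1-L_2\|^2}{\tau^2},\qquad \kappa=\frac{\langle\eta_1\sqrt w\,L_1-\eta_2\sqrt{1-w}\,L_2,\ L_1-L_2\rangle}{\tau\,(\eta_1^2\|L_1\|^2+\eta_2^2\|L_2\|^2)^{1/2}} .$$
*For every pair in $\mathcal P$ and $\alpha\in(0,1)$, with $z_a=\Phi^{-1}(a)$,*
$$\mathbb P(p_n\le\alpha)\to2\Phi\Big(-z_{1-\alpha/2}\sqrt{\frac{1-\rho^2}{1+\rho^2-2\kappa}}\Big).\tag{3.1}$$

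BC bring RDD into this setting by reflecting the observations below the cutoff. If the density of the running variable is continuous at the cutoff, then $\lambda_1f_1(0)=\lambda_2f_2(0)$ and $w=\sigma_1^2/(\sigma_1^2+\sigma_2^2)$. For $c_1=1$ and $c_2=c\ge1$,
$$\|L_1\|^2=4.8,\qquad\|L_2\|^2=4.8/c,\qquad\langle L_1,L_2\rangle=6/c-1.2/c^3 .$$

**Table 1: Limiting Null Rejection Rates in RDD, 5% Nominal Size**

| Bandwidth ratio $c$ | $\sigma_2^2/\sigma_1^2=1/5$ | $1$ | $5$ | $\to\infty$ |
|---|---|---|---|---|
| 1 | 0.050 | 0.050 | 0.050 | 0.050 |
| 2 | 0.028 | 0.050 | 0.080 | 0.098 |
| 3 | 0.020 | 0.050 | 0.097 | 0.130 |
| 5 | 0.013 | 0.050 | 0.117 | 0.169 |

*Notes: Entries evaluate (3.1) with $\lambda=1/2$. The $t$-test with normal critical values has limit 0.050 in every cell.*

In the table, over-rejection occurs when the noisier side receives the wider bandwidth, which is the natural choice. If $\sigma_2/\sigma_1\to\infty$ and then $c\to\infty$, we have $\kappa\to0$ and $\rho^2\to\lambda$. The rate (3.1) tends to $2\Phi\big(-z_{1-\alpha/2}\sqrt{(1-\lambda)/(1+\lambda)}\big)$. This equals 0.258 for $\lambda=1/2$ and $\alpha=0.05$, and it tends to one as $\lambda\to1$.

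**Remark 3.1.** Suppose each bandwidth is re-selected from its own sample in every permutation, with selection error that does not affect the expansion. Then (a) requires the two permuted samples to select asymptotically equal bandwidths. A rule $C(P)n_k^{-\nu}$ with $\nu>0$ violates this unless $\lambda=1/2$. Replacing $n_k$ by $n$ restores (a), and still allows the two observed samples to have different bandwidths.

### 3.2 Magnitudes of Conditional Means

Keep the model of Section 3.1, with $c_1=c_2$ and $\lambda=1/2$. Let $\theta(P)=|m(0)|$, estimated by the absolute value of the local linear estimator. Prepivot the difference by letting $H(\cdot,\eta_1,\eta_2)$ be the CDF of $\eta_1|\langle L_1,G_1\rangle|-\eta_2|\langle L_1,G_2\rangle|$.

**Proposition 3.2.** *In this setting, for each $\varepsilon>0$ there is a pair in $\mathcal P$ such that $\liminf_n\mathbb P(p_n\le\alpha)\ge1/3-\varepsilon$ for every $\alpha\in(0,1)$.*

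### 3.3 Isotonic Regression

The previous parameter is not differentiable at the null value. We now return to $\theta(P)=m(0)$. Assume that $m$ is differentiable at zero and $\inf_{x\ne0}m(x)/x>0$. This includes every nondecreasing $m$ with $m'(0)>0$ and, unlike monotonicity, is preserved under mixing.

Let $\hat\theta_k$ be the isotonic least squares fit at the largest design point not exceeding zero. With $r_n=n^{1/3}$, its limit is $\eta_k\zeta$ (Brunk, 1970), where
$$\eta_k=\Big(\frac{4\sigma_k^2m_k'(0)}{\lambda_kf_k(0)}\Big)^{1/3}.$$
The variable $\zeta$ has Chernoff's distribution, the law of the minimizer of $B(t)+t^2$ for a two-sided Brownian motion $B$. Prepivot with $H(t,\eta_1,\eta_2)=\mathbb P(\eta_1\zeta_1-\eta_2\zeta_2\le t)$, where $\zeta_1,\zeta_2$ are independent copies of $\zeta$.

Since $\zeta$ is not normal, Theorem 2.2 shows that size control fails at some level. The next result shows that it fails at every small level, and by an unbounded factor.

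**Proposition 3.3.** *In this setting, let $\lambda=1/2$. There are absolute constants $\delta_0,\alpha_0>0$ such that, for every pair in $\mathcal P$ with $w\le\delta_0$ and $\eta_2/\eta_1\le\delta_0$,*
$$\liminf_n\mathbb P(p_n\le\alpha)\ge\sqrt\alpha\qquad\text{for all }\alpha\in(0,\alpha_0].$$

Both conditions hold if $Y$ has the same conditional distribution in the two populations and $f_1(0)/f_2(0)$ is a small enough positive number.

## 4 Maximin Power

A researcher can always return to a common linear smoother, or try some other test that is valid under the sharp null. This section asks whether that guarantee costs power.

In both populations, let $X$ be uniform on $[-1,1]$ and $Y=m_k(X)+e$, where $e\sim N(0,1)$ is independent of $X$ and $m_k$ is 1-Lipschitz. For fixed $\gamma>0$ and $\alpha\in(0,1)$, consider
$$H_0:m_1(0)=m_2(0)\qquad\text{against}\qquad H_1:m_1(0)-m_2(0)\ge\gamma n^{-1/3}.$$
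A sequence of tests is *honest* if $\limsup_n\sup_{H_0}\mathbb E\phi_n\le\alpha$. Its *guaranteed power* is $\liminf_n\inf_{H_1}\mathbb E\phi_n$. It is *sharp-valid* if $\mathbb E\phi_n\le\alpha$ for every $n$ whenever the two distributions are equal, whether or not they belong to the model. Permutation tests are sharp-valid.

Define $c_1,c_2,d>0$ and $\beta^*$ by
$$c_1+c_2=\gamma/2,\qquad\lambda_1c_1^2=\lambda_2c_2^2,\qquad d^2=\tfrac43(\lambda_1c_1^3+\lambda_2c_2^3),\qquad\beta^*=\Phi(d-z_{1-\alpha}).$$

**Theorem 4.1.** *In this model, the largest guaranteed power of an honest sequence is $\beta^*$. If $\lambda=1/2$, an honest and sharp-valid sequence attains it. If $\lambda\ne1/2$, the supremum of guaranteed power over honest and sharp-valid sequences is strictly less than $\beta^*$.*

The first statement is the usual optimality of bias-aware linear tests, and the other two are the new part. The optimal bandwidths $c_kn^{-1/3}$ differ when $\lambda\ne1/2$, even if $P_1=P_2$. A steep feature shared by both regression functions then fails to cancel from the difference, and a sharp-valid test must guard against it.

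## 5 Conclusion

For pivotal differences of local estimators, under Assumptions 2.1–2.4, permutation tests control asymptotic size at all levels exactly when the estimators share a linear expansion. Separate bandwidths and isotonic regression both break this condition, so permuting can invalidate a test that was asymptotically valid with its usual critical values. In the Lipschitz model with unbalanced samples, validity under the sharp null also has a first-order cost in maximin power. We have not determined the size of that cost, or the distortion for isotonic regression at conventional levels such as 5%.

---

# Supplement

*Section A proves the theorems, and Section B treats the applications. Section C contains the Gaussian characterization and states the published facts that we use.*

## A Proofs of Theorems

### A.1 Proof of Theorem 2.1 – Joint Limit

**Local sums.** Let $g$ be the vector of the first $d$ functions $g_{n,j}$, and keep only these coordinates. Let $G_{1,n},G_{2,n}$ be the sums (2.1) of the observed samples. Since $n_1-\lambda n=O(\sqrt n)$ and $\mathbb E_{P_k}g\to0$,
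$$\bar G_n:=\frac1{\sqrt{nv(\bar P)}}\sum_{i=1}^n\big(g(Z_i)-\mathbb E_{\bar P}g\big)=\sqrt w\,G_{1,n}+\sqrt{1-w}\,G_{2,n}+o_p(1).$$
Let $\bar g$ be the pooled average of the $g(Z_i)$. For a uniform random permutation $\pi$, put
$$G_n'=\frac1{\sqrt{n\lambda_1\lambda_2v(\bar P)}}\sum_{i=1}^{n_1}\big(g(Z_{\pi(i)})-\bar g\big).$$
Assumption 2.1 gives $\bar g\to0$, $n^{-1}\sum_i g(Z_i)g(Z_i)^\top\to v(\bar P)I$ and $\max_i\|g(Z_i)\|/\sqrt n\to0$ in probability. By Fact C.1 and the Cramér–Wold device, the law of $G_n'$ given the data converges in probability to $N(0,I)$. The sums (2.1) of the two permuted samples, computed with $P=\bar P$, equal
$$\sqrt{\lambda_1}\bar G_n+\sqrt{\lambda_2}G_n'+o_p(1)\qquad\text{and}\qquad\sqrt{\lambda_2}\bar G_n-\sqrt{\lambda_1}G_n'+o_p(1).$$

**Comparison with iid sampling.** This step is the contiguity argument of CR. Given the number $j$ of draws from $P_1$, permuted sample $k$ has the same law as an iid sample from $\bar P$. That number is hypergeometric in the first case and binomial in the second. If $\mathrm{bin}(\cdot\,;N)$ is the Binomial$(N,\lambda)$ mass function, the ratio of the two probabilities is
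$$\mathrm{bin}(n_1-j;\,n-n_k)\big/\mathrm{bin}(n_1;\,n).$$
By the de Moivre–Laplace theorem, this is at most a constant $C$, uniformly in $j$ and $n$. Any event concerning one permuted sample therefore has at most $C$ times its iid probability.

**Estimators.** Given $\varepsilon>0$, choose a continuous $\psi$ depending on finitely many coordinates with $\mathbb P(|\Psi_k(G;P)-\psi(G)|\ge\varepsilon)\le\varepsilon$. Assumption 2.2 gives
$$\limsup_n\mathbb P\big(|r_n\hat\theta_k-\psi(G_n)|\ge\varepsilon\big)\le\varepsilon$$
under iid sampling from $P$. For $P=\bar P$, the same holds for permuted sample $k$ with bound $C\varepsilon$. Likewise, the permuted $\hat\eta_k$ converges in probability to $\eta_k(\bar P)$.

Take $J$ independent permutations. Apply the continuous mapping theorem to the approximations and let $\varepsilon\to0$ (Billingsley, 1999, Theorem 3.2). This yields
$$(\bar G_n,S_n,S_n^{\pi_1},\dots,S_n^{\pi_J})\overset d\to(\bar G,S,S_1^*,\dots,S_J^*),\tag{A.1}$$
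where the $S_i^*$ use independent copies of $G'$.

**Permutation distribution.** The empirical CDF of $S_n^{\pi_1},\dots,S_n^{\pi_J}$ has expected uniform distance $O(J^{-1/2})$ from $\hat R_n$, uniformly in $n$. The same is true of $S_1^*,\dots,S_J^*$ and $R$. Letting $J\to\infty$ in (A.1) proves the joint convergence. The mass of $[s,\infty)$, or of $(-\infty,s]$, is upper semicontinuous jointly in $s$ and the distribution. Hence (2.2) follows from the portmanteau theorem. $\square$

### A.2 Proof of Theorem 2.2 – Characterization

The law of $R$ depends on a pair only through its mixture. By Theorem 2.1 and $\mathbb ER=F$, statement (b) is equivalent to $R=F$ almost surely.

**(a) $\Leftrightarrow$ (b).** Since $H$ is strictly increasing, $R=F$ if and only if $T^*$ is independent of $\bar G=\sqrt{\lambda_1}G_1^*+\sqrt{\lambda_2}G_2^*$. By Lemma C.1, this is equivalent to (a).

**(b) $\Rightarrow$ (c) and (d).** Under any pair with mixture $P$, continuity of $F$ gives $\sup_t|\hat R_n(t)-F(t)|\to0$ in probability. Thus $p_n^+=1-F(S_n)+o_p(1)$ and $p_n^-=F(S_n)+o_p(1)$, where $F(S_n)$ is asymptotically uniform. This proves (c). It also proves (d), with $\phi_n^+=\mathbb I\{p_n^+\le1-F(c)\}$ and $\phi_n^-=\mathbb I\{p_n^-\le F(c)\}$.

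**(d) $\Rightarrow$ (b).** Fix a real sequence $t$ with finite support, and put $u_n=v(P)^{-1/2}\sum_jt_jg_{n,j}$. Choose $\varepsilon_n\to0$ so slowly that $\mathbb E_P[u_n^2\mathbb I\{|u_n|>\varepsilon_n\sqrt n\}]\to0$. Let $\tilde u_n$ be $u_n\mathbb I\{|u_n|\le\varepsilon_n\sqrt n\}$ minus its mean. For large $n$, define $Q_n$ by $dQ_n/dP=1+\tilde u_n/\sqrt n$.

By a Taylor expansion, the log likelihood ratio of $(Q_n,Q_n)$ to $(P,P)$ is $\langle t,\bar G_n\rangle-\|t\|^2/2+o_p(1)$. The ratio converges jointly with $S_n$ to $\Lambda_t=\exp(\langle t,\bar G\rangle-\|t\|^2/2)$. It is uniformly integrable because $\mathbb E\Lambda_t=1$. The level constraints under $(Q_n,Q_n)$ therefore give
$$\mathbb E[\mathbb I\{S>c\}\Lambda_t]\le1-F(c),\qquad\mathbb E[\mathbb I\{S<c\}\Lambda_t]\le F(c).$$
The left sides sum to one, so both are equalities. The $\Lambda_t$ span a dense subspace of $L^2(\bar G)$, so $S$ is independent of $\bar G$. Under $(P,P)$ we have $w=\lambda$, and $(S,\bar G)$ has the law of $(S^*,\bar G)$. Hence $R=F$.

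**(c) $\Rightarrow$ (b).** Take the pairs of Assumption 2.4, and let $F_j$ be the CDF of $T$ under pair $j$. Then $F(S)=F_j(T)$ is uniform. On the event $|\Psi_2(G_2;P_2^j)|\le C$,
$$\big|F_j(T)-F_j(\Psi_1(G_1;P_1^j))\big|\le\sup_t\mathbb P(|T-t|\le C)\le\sup_t\mathbb P\big(|\Psi_1(G_1;P_1^j)-t|\le C\big)\to0 .$$
So $F(S)$ differs by $o_p(1)$ from a function of $G_1$. The sequences $G_1$ and $\bar G$ have coordinatewise correlation $\sqrt w\to0$. By Fact C.2, for continuous $\varphi$ and bounded measurable $\chi$,
$$\mathbb E[\varphi(F(S))\chi(\bar G)]\to\int_0^1\varphi(u)\,du\cdot\mathbb E\chi(\bar G)\qquad(j\to\infty).\tag{A.2}$$

Let $q_j$ be the probability that $S$ lies strictly above both $S_1^*$ and $S_2^*$, or strictly below both. The law of $(S_1^*,S_2^*)$ does not depend on $j$, so (A.2) gives
$$q_j\to1-\mathbb E|F(S_1^*)-F(S_2^*)|=1-2\int\mathbb E[R(1-R)]\,dF=\frac23+2\int\mathbb V[R(t)]\,dF(t).$$

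Given the data, the corresponding finite-sample event has probability $(1-p_n^+)^2+(1-p_n^-)^2$. Since $p_n^++p_n^-\ge1$, this is at most $\frac12+\frac12(1-p_n)_+^2$. Also,
$$\tfrac12\mathbb E(1-p_n)_+^2=\int_0^1(1-\alpha)\mathbb P(p_n\le\alpha)\,d\alpha,\qquad\int_0^1(1-\alpha)\alpha\,d\alpha=\tfrac16 .$$
By (A.1), under pair $j$,
$$\liminf_n\int_0^1(1-\alpha)\big[\mathbb P(p_n\le\alpha)-\alpha\big]d\alpha\ \ge\ q_j-\tfrac23 .$$
Under (c), the reverse Fatou lemma makes the left side nonpositive. Hence $\int\mathbb V[R]\,dF=0$. Since $R$ is monotone and $F$ is continuous, $R=F$ almost surely. $\square$

### A.3 Proof of Theorem 4.1 – Maximin Power

Put $h=n^{-1/3}$, $a_k(x)=2(c_kh-|x|)_+$ and $A=\lambda_kc_k^2$, so that $d^2=2A\gamma/3$. Write $\sum_{(k)}$ for a sum over sample $k$. The law of large numbers gives, in probability,
$$h\sum\nolimits_{(k)}a_k(X_i)\to A,\qquad\sum\nolimits_{(k)}a_k(X_i)|X_i|\to\frac{Ac_k}3,\qquad\sum_{k}\sum\nolimits_{(k)}a_k(X_i)^2\to d^2 .\tag{A.3}$$

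**Upper bound.** Let $m_0(x)=\min\{|x|,(2h\max_kc_k-|x|)_+\}$. The pair $(m_0,-m_0)$ lies in $H_0$, and $(m_0+a_1,-m_0-a_2)$ lies in $H_1$. Denote expectations under them by $\mathbb E_0$ and $\mathbb E_1$. Their likelihood ratio satisfies
$$\log\Lambda_n=\sum\nolimits_{(1)}a_1(X_i)\big(Y_i-m_0(X_i)\big)-\sum\nolimits_{(2)}a_2(X_i)\big(Y_i+m_0(X_i)\big)-\frac{d^2}2+o_p(1).$$
Under the null pair, this converges to $N(-d^2/2,d^2)$. Let $\phi_n^*=\mathbb I\{\Lambda_n>k^*\}$, where $\log k^*=dz_{1-\alpha}-d^2/2$. Then $\mathbb E_0\phi_n^*\to\alpha$ and $\mathbb E_1\phi_n^*\to\beta^*$. For any tests with $\mathbb E_0\phi_n\le\alpha+o(1)$, the Neyman–Pearson identity gives
$$\beta^*-\mathbb E_1\phi_n\ge\mathbb E_0\big[|\phi_n^*-\phi_n|\,|\Lambda_n-k^*|\big]-o(1).\tag{A.4}$$
In particular, no honest sequence has guaranteed power above $\beta^*$.

**Attainment.** Let $\hat\theta_k=\sum_{(k)}\omega_iY_i$, with weights proportional to $a_k(X_i)$ that sum to one in each sample. Put $b_n=\sum_i\omega_i|X_i|$ and $s_n^2=\sum_i\omega_i^2$, summing over both samples. Reject when
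$$\hat\theta_1-\hat\theta_2>b_n+z_{1-\alpha}s_n .\tag{A.5}$$
If a window is empty, set the difference to zero and do not reject. Given the covariates, the difference is normal with variance $s_n^2$ and absolute bias at most $b_n$. The test is therefore honest. Its conditional power on $H_1$ is at least $\Phi((\gamma h-2b_n)/s_n-z_{1-\alpha})$. By (A.3), $b_n/h\to\gamma/6$ and $s_n/h\to d/A$, so this bound converges to $\beta^*$.

**Balanced samples.** If $\lambda=1/2$, then $a_1=a_2=a$. Reject when (A.5) holds and the upper permutation $p$-value of $\hat\theta_1-\hat\theta_2$ is at most $\alpha$. This test is honest and sharp-valid. We show that, along any sequence in $H_1$, the probability that (A.5) holds but the $p$-value exceeds $\alpha$ tends to zero.

Subtract a common constant so that $m_2(0)=0$, and put $D_n=m_1(0)$. Let $\bar Y$ be the pooled $a$-weighted mean, and let $e_i=a(X_i)(Y_i-\bar Y)$, so that $\sum_ie_i=0$. With probability tending to one, the permuted difference equals
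$$\big(1/A_1^\pi+1/A_2^\pi\big)\sum_{i\le n_1}e_{\pi(i)},$$
where $A_k^\pi$ is the total weight of permuted sample $k$ and $hA_k^\pi\to A$ in probability. By passing to subsequences, two cases suffice.

If $D_n\to0$, then $\sum_ie_i^2\to d^2$ and $\max_i|e_i|\to0$ in probability. By Fact C.1, the permutation distribution of the difference divided by $h$ converges in probability to $N(0,d^2/A^2)$. On (A.5), the observed value divided by $h$ exceeds the $1-\alpha$ quantile of this law by at least $\gamma/6+o_p(1)$, as required.

If $D_n$ is bounded away from zero, then $\sum_ie_i^2=O_p(D_n^2)$. By Chebyshev's inequality, the permuted difference is $O_p(hD_n)$. The observed difference is $D_n(1+o_p(1))$, so the $p$-value tends to zero in probability.

**Unbalanced samples.** If $\lambda\ne1/2$, then $c_1\ne c_2$, and
$$u(t)=\lambda_1(c_1-|t|)_+-\lambda_2(c_2-|t|)_+$$
is a nonzero function. Let $Q_n$ have regression function $Ch\,u(x/h)$, with the same design and errors. The pair $(Q_n,Q_n)$ is contiguous to the null pair above, because the sum of squared differences in conditional means converges in probability to a finite constant. Under $(Q_n,Q_n)$, $\log\Lambda_n$ is asymptotically normal with variance $d^2$. Its mean is $C\int u^2$ plus a constant that does not depend on $C$. Fix $C$ so large that $\lim_n\mathbb E_{Q_n,Q_n}\phi_n^*>\alpha$.

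Suppose the supremum in the theorem were $\beta^*$. A diagonal argument would give sharp-valid tests along a subsequence with $\mathbb E_0\phi_n\le\alpha+o(1)$ and $\mathbb E_1\phi_n\ge\beta^*-o(1)$. The limit law of $\Lambda_n$ is continuous, so (A.4) forces $\mathbb E_0|\phi_n^*-\phi_n|\to0$. By contiguity, $\mathbb E_{Q_n,Q_n}\phi_n>\alpha$ eventually. This contradicts sharp validity. $\square$

## B Proofs of Applications

### B.1 Verification of the Assumptions

**Common part.** Under mixing, densities are averaged, and conditional moments are averaged with weights proportional to the densities. Each class $\mathcal P$ in Section 3 is therefore convex.

Let $(e_j)$ be an orthonormal basis of $L^2[0,\infty)$, or of $L^2(\mathbb R)$ in Section 3.3, made of step functions with bounded support. Put $g_{n,j}=h^{-1/2}e_j(X/h)Y$, with $h=n^{-1/3}$ in Section 3.3. A change of variables gives
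$$\mathbb Eg_{n,j}=O(\sqrt h),\qquad\mathbb Eg_{n,j}g_{n,l}\to f(0)\sigma^2\,\mathbb I\{j=l\},\qquad\mathbb E|g_{n,j}|^3=O(h^{-1/2}).$$
Since $nh\to\infty$, Assumption 2.1 holds.

For Assumption 2.4, choose smooth functions $\omega_j$ with $0<\omega_j<1/\lambda_1$, $\int\omega_jf=1$ and $\omega_j(0)\to0$. Keep the conditional law of $Y$, and use the design densities $\omega_jf$ and $(1-\lambda_1\omega_j)f/\lambda_2$. Then $v(P_1^j)\to0$, $\eta_1\to\infty$, and $\eta_2$ is bounded. In each application, $\Psi_k$ is $\eta_k$ times a variable with a fixed continuous law. This gives Assumption 2.4 and, by the choice of $H$, Assumption 2.3. It remains to check Assumption 2.2.

**Local linear regression.** The standard expansion (BC, Section D.5) is
$$\sqrt{nh}\,\hat\theta_k=\frac1{\lambda_kf(0)\sqrt{nh}}\sum_iL_k(X_i/h)\big(Y_i-m(X_i)\big)+o_p(1).$$
Replacing $L_k$ by a partial sum $\tilde L$ of its basis expansion changes the leading term by a centered variable with variance $O(\|L_k-\tilde L\|^2)$. Replacing $\tilde L(X_i/h)(Y_i-m(X_i))$ by the centered version of $\tilde L(X_i/h)Y_i$ adds an error with variance $O(h^2)$. What remains is a finite linear combination of the coordinates of $G_n$. This proves Assumption 2.2 for Section 3.1. Taking absolute values proves it for Section 3.2.

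**Isotonic regression.** We repeat the usual switching argument, since we need convergence jointly with $G_n$. For real $a$, put
$$A_n(t)=h\sum_i(Y_i-ah)\big(\mathbb I\{X_i\le th\}-\mathbb I\{X_i\le0\}\big).$$
The isotonic fit is the left slope of the greatest convex minorant of the cumulative sum diagram. Hence $n^{1/3}\hat\theta_k>a$ if and only if $\inf_{t\le0}A_n<\inf_{t\ge0}A_n$.

For $|t|\le C$, the summands form a VC class whose envelope has $L^2$ norm $O(\sqrt{Ch})$ and satisfies the Lindeberg condition after scaling. By Theorems 2.11.22 and 2.14.1 of van der Vaart and Wellner (1996), $A_n$ converges weakly, uniformly on compact sets, to
$$\sigma\sqrt{\lambda_kf(0)}\,B(t)+\lambda_kf(0)\big(m'(0)t^2/2-at\big),$$
and $\mathbb E\sup_{|t|\le C}|A_n-\mathbb EA_n|=O(\sqrt C)$ uniformly in $n$. The convergence is joint with $G_n$, and $B(t)=\sum_jG_{(j)}\int_0^te_j$.

Because $\inf m(x)/x>0$, there is $c>0$ such that $\mathbb EA_n(t)\ge ct^2$ for $C\le|t|\le1/h$ and large $C$. The process is constant beyond $\pm1/h$. Markov's inequality on dyadic shells gives $\mathbb P(\inf_{|t|\ge C}A_n\le0)=O(C^{-3/2})$ for $n\ge C^3$. Since $A_n(0)=0$, the two infima converge jointly with $G_n$. Their limits are independent and atomless, so the indicator of the switching event converges as well.

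This holds for every $a$. Assumption 2.2 follows, with $\Psi_k$ the left slope at zero of the greatest convex minorant of $\sigma(\lambda_kf(0))^{-1/2}B(t)+m'(0)t^2/2$.

### B.2 Proof of Proposition 3.1 – Separate Bandwidths

We have
$$S^*=\tau^{-1}\big(\lambda_1^{-1/2}\langle L_1,G_1^*\rangle-\lambda_2^{-1/2}\langle L_2,G_2^*\rangle\big).$$
This is $M=\langle L_1-L_2,\bar G\rangle/\tau$ plus a nondegenerate linear function of $G'$. Its total variance is one and $\mathbb V[M]=\rho^2$, so $R$ is the $N(M,1-\rho^2)$ CDF. Since $R$ is continuous, Theorem 2.1 gives
$$p_n\overset d\to2\Phi\big(-|S-M|/\sqrt{1-\rho^2}\big).$$
The covariance of $S$ and $M$ is $\kappa$. Thus $S-M\sim N(0,1+\rho^2-2\kappa)$, which gives (3.1). $\square$

### B.3 Proof of Proposition 3.2 – Magnitudes

Let $N=\langle L_1,\bar G\rangle$ and $N'=\langle L_1,G'\rangle$. Up to a positive factor, $T^*$ equals $|N+N'|-|N-N'|$, whose absolute value is $2\min\{|N|,|N'|\}$. Let $F_*$ be the CDF of this difference. Then $R$ is supported on $[F_*(-2|N|),F_*(2|N|)]$.

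Along the pairs of Assumption 2.4, (A.2) shows that $S$ becomes uniform and independent of $N$. The probability that it lies outside the interval tends to $\mathbb P(\min\{|N_1|,|N_2|\}>|N|)=1/3$, where $N_1,N_2$ are independent copies of $N$. Apply (2.2). $\square$

### B.4 Proof of Proposition 3.3 – Isotonic Regression

Write $\mathrm{sl}(y)$ for the left slope at zero of the greatest convex minorant of $y$. By Brownian scaling, $T^*$ is a positive multiple of
$$D=\mathrm{sl}\Big(\frac{t^2}2+\frac{\bar B+B'}{\sqrt2}\Big)-\mathrm{sl}\Big(\frac{t^2}2+\frac{\bar B-B'}{\sqrt2}\Big),$$
where $\bar B$ and $B'$ are two-sided Brownian motions determined by $\bar G$ and $G'$, respectively. Unconditionally, $D$ has the law of $4^{1/3}(\zeta_1-\zeta_2)$. Its CDF $F_D$ is strictly increasing, and $S^*=F_D(D)$. Fix $\delta\in(0,1/24)$ and let $x\to\infty$.

**Step 1: pooled samples with a thin permutation tail.** Put $\epsilon=x^{-3/2}$. Rescale time by $x$ and keep the names $\bar B,B'$ for the rescaled Brownian motions. Then
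$$D=x\,[\mathrm{sl}(y_+)-\mathrm{sl}(y_-)],\qquad y_\pm(t)=t^2/2+\epsilon\big(\bar B(t)\pm B'(t)\big)/\sqrt2 .$$
Let $K(t)=-\frac1{12}\min\{|t|,\frac13\}$, so that $\int(K')^2=1/216$. Define
$$\mathcal E_x=\big\{|\epsilon\bar B(t)/\sqrt2-K(t)|\le\delta(1+|t|)\ \text{for all }t\big\}.$$
Since $\sup_t|\bar B(t)|/(1+|t|)$ is finite almost surely, Fact C.3 gives
$$\mathbb P(\mathcal E_x)\ge(1-o(1))\exp(-x^3/216).\tag{B.1}$$

Suppose $\mathcal E_x$ holds and $D\ge x$. The supporting line of $y_+$ with slope $\mathrm{sl}(y_+)$ touches it at some $u\le0$. The corresponding line for $y_-$ touches it at some $v\ge0$. Put $s=v-u$ and $\ell=s+1/3$. The two supporting-line inequalities give
$$\ell\le y_+(v+\tfrac13)-y_+(u)+y_-(u-\tfrac13)-y_-(v).$$
On the right side, the parabola contributes $\ell/3$, and $K$ contributes at most $s/12-1/18$. The error allowed by $\mathcal E_x$ contributes at most $\delta(14/3+2s)\le14\delta\ell$. The remaining term is $\epsilon\Delta(u,v)$, where
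$$\Delta(u,v)=\frac{B'(v+\frac13)-B'(u)+B'(v)-B'(u-\frac13)}{\sqrt2}.$$
For fixed $u,v$, this has variance $2s+1/3$.

Let $\mu(s)=7s/12+5/18$. Since $14\ell\le24\mu(s)$, we obtain $\epsilon\Delta(u,v)\ge(1-24\delta)\mu(s)$. By the arithmetic–geometric mean inequality,
$$\mu(s)^2=\Big[\tfrac7{24}\big(2s+\tfrac13\big)+\tfrac{13}{72}\Big]^2\ge\tfrac{91}{432}\big(2s+\tfrac13\big).$$
The centered Gaussian process $\Delta(u,v)/\mu(v-u)$, indexed by $u\le0\le v$, thus has variance at most $432/91$. It is almost surely bounded and independent of $\bar G$. By Fact C.3, on $\mathcal E_x$,
$$\mathbb P(D\ge x\mid\bar G)\le\exp\Big(-\big[\tfrac{91}{864}(1-24\delta)^2-o(1)\big]x^3\Big).\tag{B.2}$$

**Step 2: a large observed statistic.** Suppose $w\le\delta^2$ and $\eta_2/\eta_1\le\delta/2$. Write $T=\eta_1\zeta_1-\eta_2\zeta_2$, where $\zeta_k$ is a function of $G_k$. Define $z$ by $\frac23z^3=x^3/24$. By Fact C.4,
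$$\mathbb P(D\ge x)\ge\mathbb P(4^{1/3}\zeta\ge x/2)^2=\exp\big(-(1+o(1))x^3/24\big).$$
Hence, for large $x$,
$$\mathbb P\big(T/\eta_1>(1+2\delta)z\big)\le\mathbb P\big(\zeta>(1+\delta)z\big)+\mathbb P(|\zeta|>2z)\le\mathbb P(D\ge x).$$

On the event $\{\zeta_1>(1+3\delta)z,\ \zeta_2\le2z\}$, we have $T/\eta_1>(1+2\delta)z$. Therefore $S\ge F_D(x)$, and
$$1-R(S-)\le\mathbb P(D\ge x\mid\bar G).\tag{B.3}$$
Apply Fact C.2 to $G_1$ and $\bar G$, whose correlation is at most $\delta$, and use (B.1). This event and $\mathcal E_x$ occur together with probability at least
$$\exp\Big(-\frac{(1+3\delta)^3/24+1/216+o(1)}{1-\delta}\,x^3\Big)-\exp\big(-(\tfrac13-o(1))x^3\big),\tag{B.4}$$
where the last term is $\mathbb P(\zeta_2>2z)$.

**Step 3: comparison.** As $\delta\to0$, the first coefficient of $x^3$ in (B.4) tends to $40/864$, and the one in (B.2) tends to $91/864$. Fix $\delta$ so that the former is below $42/864$ and the latter is above $84/864$. Put $\delta_0=\delta^2$ and $\alpha=\exp(-84x^3/864)$.

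For all large $x$, (B.2)–(B.4) show that $1-R(S-)<\alpha/2$ with probability at least $\sqrt\alpha$. None of the $o(1)$ terms depends on the pair. The result follows from (2.2). $\square$

## C Auxiliary Results

**Lemma C.1.** *Let $G_1,G_2$ be independent standard Gaussian sequences, and let $\Psi_1,\Psi_2$ be measurable real functions. Then $T=\Psi_1(G_1)-\Psi_2(G_2)$ is independent of $\sqrt{\lambda_1}G_1+\sqrt{\lambda_2}G_2$ if and only if there are $b\in\ell^2$ and constants $\mu_k$ such that $\Psi_k(G_k)=\mu_k+\lambda_k^{-1/2}\langle b,G_k\rangle$ almost surely for $k=1,2$.*

*Proof.* If $\Psi_k=\mu_k+\langle b_k,\cdot\,\rangle$, independence is equivalent to zero covariance, that is, to $\sqrt{\lambda_1}b_1=\sqrt{\lambda_2}b_2$. It remains to show that independence makes each $\Psi_k$ affine.

Choose $s_0>0$ such that $\mathbb Ee^{isT}\ne0$ for $0<s\le s_0$, and fix such an $s$. For $t\in\mathbb C^d$, let $\Lambda_t(G)=\exp\sum_{j\le d}(t_jG_{(j)}-t_j^2/2)$, and put
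$$J_1(t)=\mathbb E\big[e^{is\Psi_1(G)}\Lambda_t(G)\big],\qquad J_2(t)=\mathbb E\big[e^{-is\Psi_2(G)}\Lambda_t(G)\big].$$
These functions are entire, and $|J_k(t)|\le\exp(\|\mathrm{Im}\,t\|^2/2)$. Independence gives
$$J_1(\sqrt{\lambda_1}\,t)\,J_2(\sqrt{\lambda_2}\,t)=\mathbb Ee^{isT}\ne0 .\tag{C.1}$$
So $J_k=e^{Q_k}$, where $Q_k$ is entire and $\mathrm{Re}\,Q_k(t)\le\|\mathrm{Im}\,t\|^2/2$. The Borel–Carathéodory inequality on each complex line through zero shows that $Q_k$ is a polynomial of degree at most two.

On $\mathbb R^d$, both real parts are nonpositive, so (C.1) also bounds them below. A bounded real polynomial is constant. Thus
$$Q_1(t)=Q_1(0)+i(\beta^\top t+t^\top At)$$
for a real vector $\beta$ and a real symmetric matrix $A$. At $t=x+iy$, the growth bound reads
$$\mathrm{Re}\,Q_1(0)-\beta^\top y-2x^\top Ay\le\|y\|^2/2 .$$
Since $x$ is arbitrary, $A=0$. Taking $y=-\beta$ gives $\|\beta\|^2\le-2\log|J_1(0)|$, a bound that does not depend on $d$. The vectors $\beta$ for different $d$ are nested, so they define $\beta(s)\in\ell^2$.

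The variables $e^{is\Psi_1(G)}$ and $J_1(0)e^{\|\beta(s)\|^2/2}e^{i\langle\beta(s),G\rangle}$ have the same inner product with every $\Lambda_t$, for real $t$ of any dimension. These $\Lambda_t$ span a dense subspace of $L^2$. Hence
$$\exp\big(is\Psi_1(G)-i\langle\beta(s),G\rangle\big)\ \text{is almost surely constant for each }s\in(0,s_0].$$

Take $s=s_0/N$ for a positive integer $N$ and raise to the power $N$. This gives $N\beta(s_0/N)=\beta(s_0)$, because $e^{i\langle\beta,G\rangle}$ is constant only for $\beta=0$. Put $U=\Psi_1(G)-\langle\beta(s_0),G\rangle/s_0$. Then $e^{is_0U/N}$ is almost surely constant for every $N$. The difference of two independent copies of $U$ therefore lies in $(2\pi N/s_0)\mathbb Z$ for every $N$, and so is zero. Thus $U$ is constant and $\Psi_1$ is affine. The same argument applies to $\Psi_2$. $\square$

**Fact C.1** (Hájek, 1960). Suppose numbers $e_{n,1},\dots,e_{n,n}$ sum to zero, $\sum_ie_{n,i}^2\to s^2$ and $\max_i|e_{n,i}|\to0$. Their sum over a uniformly random subset of size $n_1$ converges in distribution to $N(0,\lambda_1\lambda_2s^2)$.

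**Fact C.2** (Gebelein's inequality; Borell, 1982). Let $G,\tilde G$ be standard Gaussian sequences whose coordinate pairs are independent and bivariate normal with correlation $\varrho\in[0,1)$. Square-integrable functions of $G$ and of $\tilde G$ have absolute correlation at most $\varrho$. For measurable sets $A$ and $B$,
$$\mathbb P(G\in A,\tilde G\in B)\ge\big[\mathbb P(G\in A)\,\mathbb P(\tilde G\in B)\big]^{1/(1-\varrho)} .$$

**Fact C.3** (Gaussian shift and concentration inequalities; see Lifshits, 2012). Let $B$ be a two-sided Brownian motion, $A=-A$ a measurable set of paths, and $K$ an absolutely continuous function with $K(0)=0$. Then
$$\mathbb P(B-K\in A)\ge\exp\Big(-\tfrac12\int(K')^2\Big)\,\mathbb P(B\in A).$$
If a separable centered Gaussian process is almost surely bounded and has variance at most $\bar\sigma^2$, its supremum exceeds $r$ with probability at most $\exp(-(1-o(1))r^2/(2\bar\sigma^2))$ as $r\to\infty$.

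**Fact C.4** (Groeneboom, 1989). Chernoff's distribution has a symmetric positive density, and $\log\mathbb P(\zeta>z)=-(\frac23+o(1))z^3$ as $z\to\infty$.
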